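# The birth of dense clusters in the symmetric binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost every solution of a binary perceptron is isolated, and learning is thought to rely on rare dense clusters. We ask how many of these there are, how large they can be and how they form. We consider the symmetric perceptron with $N$ binary weights, Gaussian patterns and a fixed window, and study clusters (connected under single flips) of sub-exponential size or sub-linear diameter. At every positive density below capacity we find the fraction of solutions whose cluster reaches a prescribed size or diameter, with the exact constant in the exponent. We deduce how the solution space evolves as the density approaches capacity. The largest cluster goes through an infinite sequence of discontinuous transitions. The $k$-th occurs at an explicit constant times $\sqrt{kN\ln N}$ constraints below capacity. There the size exponent jumps from $k-1+\frac1{2k}$ to $k$, and Hamming balls of radius $k$ made almost entirely of solutions appear. Beyond this cascade, and still in the limit of density tending to capacity, the largest cluster is dense but is not the widest one. The largest diameter is $(\pi/8+o(1))\delta^2N$, where $\delta$ is the excess of the window half-width over its critical value.

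## I. Introduction

The solution space of the binary perceptron is believed to have two very different parts. Typical solutions are isolated [2, 3]. Efficient algorithms instead end up in rare regions where solutions are extremely dense [4]. The symmetric model of Aubin, Perkins and Zdeborová [5] is the simplest setting in which this picture can be tested rigorously.

Baldassi, Della Vecchia, Lucibello and Zecchina [1] predicted with the replica method that this model has ultra-dense regions at all densities below capacity. They proposed to probe such regions through *multiplets*, sets of solutions at prescribed mutual distances, and obtained moment bounds for small multiplets. The existence of multiplets is only a necessary condition, and they left the geometry of the dense regions open.

Typical solutions are by now well understood. Perkins and Xu [6] and Abbe, Li and Sly [7] proved that they are isolated and that the capacity is a sharp threshold. Altschuler [8] and Sah and Sawhney [9] showed that the last solutions disappear in a window of bounded width, where they are nearly orthogonal up to sign. Gong and Li [10] proved for general perceptrons that at most a fraction $e^{-c\sqrt N}$ of the solutions is not isolated, and suggested that this order is correct.

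Less is known about the rare clusters. For $\pm1$ patterns, Abbe, Li and Sly [11] constructed clusters of some linear diameter at every density below capacity. Barbier, El Alaoui, Krzakala and Zdeborová [12] computed the local entropy around high-margin solutions at small density, under a concentration assumption; see also ref. [13]. Paths of solutions were studied by non-rigorous methods in ref. [14], and forbidden multiplets were used to obstruct stable algorithms in ref. [15]. None of these works determines the size of the largest cluster, the largest diameter, or the point at which dense clusters first appear.

The goal of this paper is to determine all three near capacity, as consequences of a law for cluster sizes and diameters that holds at every density. The guiding idea is that suitably chosen multiplets give the sharp answer. Every large cluster contains a small multiplet of large Gaussian width, which a first moment bound makes costly, and there are clusters that cost no more than this.

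In sec. II we define the model and state the results. In sec. III we prove the upper bounds and in sec. IV the matching lower bounds. In sec. V we apply them near capacity. Technical proofs are in the appendices.

## II. Connected clusters in the symmetric binary perceptron

### A. Model definition

Fix $K>0$. The patterns are $\xi^\mu=g^\mu/\sqrt N$, for $\mu=1,\dots,M$, where the $g^\mu$ are independent standard Gaussian vectors in $\mathbb R^N$. A configuration $w\in\{\pm1\}^N$ is a *solution* if $|\xi^\mu\cdot w|\le K$ for all $\mu$. A *cluster* is a connected component of the set of solutions under single flips. Distances and diameters are Hamming distances.

Let $Z$ be a standard Gaussian with density $\varphi$, and let $p=\mathbb P[|Z|\le K]$. The capacity is $\alpha_c=-\ln2/\ln p$. Throughout, $M/N\to\alpha\in(0,\alpha_c]$, and

$$\Lambda_0=N\ln2+M\ln p,\qquad \lambda=\frac{4\alpha\varphi(K)}{p}.$$

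Thus $e^{\Lambda_0}$ is the expected number of solutions. We write w.h.p. for "with probability tending to one". The letters $c,C$ denote positive constants independent of $N$.

### B. Multiplets, widths and costs

The *width* of a set $A\subset\{\pm1\}^N$ is

$$\omega(A)=\tfrac12\,\mathbb E\max_{w\in A}g\cdot w .$$

Given a reference configuration, we identify each configuration with the set $S$ of coordinates on which it differs from the reference. Then $\omega(A)=\mathbb E\max_{S\in A}g(S)$, where $g(S)=\sum_{i\in S}g_i$. The variance of $g(S)-g(S')$ is the distance between $S$ and $S'$.

Let $m(n)=\sqrt{2\ln n}+O(1)$ be the expected maximum of $n$ independent standard Gaussians. We use Gaussian concentration for Lipschitz functions and the following standard facts.

* Two points at distance $r$ have width $\sqrt{r/2\pi}$. A set $A$ inside a ball of radius $r$ has width at most $\sqrt{2r\ln|A|}$.
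* (Sudakov–Fernique.) Increasing the variances of the increments of a centered Gaussian process cannot decrease its expected maximum. In particular, $n$ points at mutual distances at least $2d$ have width at least $\sqrt d\,m(n)$.
* A centered Gaussian random walk $X_j$ with final variance $\sigma^2$ satisfies $\mathbb P[\max_j|X_j|>x]\le2e^{-x^2/2\sigma^2}$.

Consider a property of solutions, and let $\mathcal Z$ be the number of solutions that have it. We say that the property has **cost** $W=W_N$ if, for every $\varepsilon>0$:

1. w.h.p. $\mathcal Z\le\exp\big(\Lambda_0-(1-\varepsilon)\lambda\sqrt N\,W\big)$;
2. if $\Lambda_0\ge(1+\varepsilon)\lambda\sqrt N\,W$ for large $N$, then w.h.p. $\mathcal Z\ge\exp\big(\Lambda_0-(1+\varepsilon)\lambda\sqrt N\,W\big)$.

For $\alpha<\alpha_c$ the total number of solutions is $e^{\Lambda_0+O(\ln N)}$ [6, 7]. For the costs found below, the property therefore holds for a fraction $e^{-(\lambda+o(1))\sqrt NW}$ of the solutions.

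### C. Sizes and diameters of the clusters

Write $s\ge0$ as $s=k+\gamma$, with $k$ an integer and $0\le\gamma<1$, and set

$$\tau(s)=\begin{cases}\sqrt{2\gamma}+\sqrt{k(1-2\gamma)}&\text{if }\gamma\le\frac1{2k+2},\\[2pt] \sqrt{k+1}&\text{otherwise.}\end{cases}\tag{1}$$

This function is continuous and non-decreasing, with a plateau ending at each positive integer. It equals $\sqrt{2s}$ for $s\le1/2$ and is asymptotic to $\sqrt s$ as $s\to\infty$.

Let $\omega_y$ be the least width of a connected set of $y$ configurations. It does not depend on $N\ge y$.

**Theorem 1 (size).** *The property of lying in a cluster with at least $y$ elements has cost*

$$W_{\rm size}(y)=\begin{cases}\omega_y&\text{if }y\ge2\text{ is fixed},\\[2pt] \tau\!\left(\dfrac{\ln y}{\ln N}\right)\sqrt{\ln N}&\text{if }y\to\infty\text{ and }\ln y=o(N).\end{cases}$$

**Theorem 2 (diameter).** *For $1\le D=o(N)$, the property of lying in a cluster of diameter at least $D$ has cost*

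$$W_{\rm diam}(D)=\frac1{\sqrt{2\pi}}\sum_{j=1}^D\frac1{\sqrt j}.$$

For instance, at $\alpha<\alpha_c$ a fraction $\exp(-(\lambda/\sqrt{2\pi}+o(1))\sqrt N)$ of the solutions have a neighboring solution. This confirms, for the present model, the order suggested in ref. [10].

Near capacity, the cost that the system can afford is

$$W_*=\frac{\Lambda_0}{\lambda\sqrt N}=\frac{|\ln p|}{\lambda}\cdot\frac{\alpha_cN-M}{\sqrt N}.$$

Away from its plateaus, $\tau$ has the inverse

$$f(t)=k+\frac{\left(t-\sqrt{k(k+1-t^2)}\right)^2}{2(k+1)^2},\qquad k<t^2<k+1 .\tag{2}$$

**Theorem 3 (approach to capacity).** *Let $M/N\to\alpha_c$ with $W_*\to\infty$, and let $\mathcal C_{\max}$ be a largest cluster. The following hold w.h.p.*

*(a) The largest diameter of a cluster is $(\pi/2+o(1))W_*^2$.*

*(b) If $W_*/\sqrt{\ln N}\to t\in(0,\infty)$ and $t^2$ is not an integer, then $|\mathcal C_{\max}|=N^{f(t)+o(1)}$.*

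*(c) Let $W_*/\sqrt{\ln N}\to t\in(0,\infty)$ and fix an integer $k\ge1$. If $t<\sqrt k$, then in every ball of radius $k$ the fraction of solutions is at most $N^{-1+1/(2k)}$. If $t>\sqrt k$, then a single cluster fills a fraction $1-o(1)$ of some ball of radius $k$.*

*(d) If $W_*/\sqrt{\ln N}\to\infty$, there is a ball $B$ such that $\ln|\mathcal C_{\max}|$, $\ln|\mathcal C_{\max}\cap B|$ and $\ln|B|$ are all $(1+o(1))W_*^2$. The diameter of $\mathcal C_{\max}$ is $o(W_*^2)$.*

Part (c) is a sharp threshold for regions in which nearly every configuration is a solution. For $K=1$ the first events are the following.

| Constraints below capacity, $\alpha_cN-M$ | Event |
|---|---|
| $\approx2.69\sqrt N$ | first adjacent pair of solutions |
| $\approx6.74\sqrt{N\ln N}$ | size exponent jumps from $1/2$ to $1$ |
| $\approx9.54\sqrt{N\ln N}$ | size exponent jumps from $5/4$ to $2$ |
| $\approx11.68\sqrt{N\ln N}$ | size exponent jumps from $13/6$ to $3$ |

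Let $K-\delta$ be the half-width whose capacity is $M/N$. Expanding $\ln p$ gives $W_*=(1+o(1))\delta\sqrt N/2$. Theorem 3 allows $M/N$ to approach $\alpha_c$ arbitrarily slowly, so a diagonal argument also describes extensive clusters. In probability, as $N\to\infty$ and then $\alpha\uparrow\alpha_c$,

$$\frac{\text{largest diameter}}{\delta^2N}\to\frac\pi8,\qquad\frac{\ln|\mathcal C_{\max}|}{\delta^2N}\to\frac14 .$$

## III. Upper bounds: the first moment method

### A. Witnesses

Reserve a set $U$ of $u\le N/2$ coordinates. For one pattern, write $\xi\cdot w=(\sqrt{N-u}\,z+a)/\sqrt N$, where $a=\sum_{i\in U}g_iw_i$ and $z$ is a standard Gaussian independent of $(g_i)_{i\in U}$. For $b_-,b_+\ge0$, the condition

$$-K+\frac{2b_-}{\sqrt N}\le\xi\cdot w\le K-\frac{2b_+}{\sqrt N}\tag{3}$$

confines $z$ to an interval $I=[-K+x_-,K-x_+]$, with

$$x_\pm=\frac{2b_\pm\pm a}{\sqrt{N-u}}+O(u/N).$$

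Taylor's formula gives $\mathbb P[Z\in I]=p-\varphi(K)(x_-+x_+)+O(x_-^2+x_+^2)$. This also holds when $I$ is empty, since then $x_-+x_+>2K$. Hence

$$\mathbb P[Z\in I]=p-\frac{2\varphi(K)(b_-+b_+)}{\sqrt N}+O\!\left(\frac{u+a^2+b_-^2+b_+^2}N\right).\tag{4}$$

Now take $w$ as the reference, and let $A\ni\emptyset$ be a family of subsets of $U$. All the configurations in $A$ satisfy the constraint exactly when (3) holds with

$$b_\mp=\max_{S\in A}\Big(\pm\sum_{i\in S}g_iw_i\Big).\tag{5}$$

Both variables have mean $\omega=\omega(A)$. They are $\sqrt{2\pi}\,\omega$-Lipschitz in $g$, because $\omega\ge\sqrt{|S|/2\pi}$ for each $S\in A$. Their second moments are thus $O(\omega^2)$. Averaging (4) and using the independence of the patterns, we get

$$\mathbb P[\text{all of }A\text{ are solutions}]\le p^M\exp\big(-(\lambda+o(1))\sqrt N\,\omega+O(u+\omega^2)\big).\tag{6}$$

An *$(n,r,W)$-witness* for a solution $w$ is a set of width at least $W$ that consists of $w$ and at most $n$ further solutions, all within distance $r$ of $w$.

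**Upper Bound.** *Suppose that $c\le W=o(\sqrt N)$, $r\le N$ and*

$$nr\ln(eN/r)=o(\sqrt N\,W).\tag{7}$$

*For every $\varepsilon>0$, w.h.p. at most $\exp(\Lambda_0-(1-\varepsilon)\lambda\sqrt NW)$ solutions have an $(n,r,W)$-witness.*

*Proof.* There are at most $2^N(eN/r)^{nr}$ candidates for $w$ and its witness. Each has $u\le nr$ and $\omega^2=O(nr)$. The claim follows from (6) and Markov's inequality. ∎

Condition (7) limits a witness to about $\sqrt N$ points. This limit is the origin of the plateaus of $\tau$. It remains to find witnesses in every large cluster, which is a deterministic problem.

### B. Clusters of given diameter

Suppose that the cluster of $w$ has diameter at least $D$. If it reaches distance $D$ from $w$, put $x_0=w$. Otherwise, let $x_0$ be an endpoint of a diameter. Follow a path in the cluster from $x_0$ to distance $D$, and let $x_j$ be its first point at distance $j$ from $x_0$. All the $x_j$ lie within $2D$ of $w$, and the distance between $x_i$ and $x_j$ is at least $|i-j|$.

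Let $X_j$ be a standard Gaussian random walk. Kac's formula [16] gives

$$\mathbb E\max_{0\le j\le D}X_j=\sum_{j=1}^D\frac{\mathbb E(X_j)_+}j=W_{\rm diam}(D).$$

Keep only the indices $j=\lfloor iD/n\rfloor$ with $0\le i\le n$. If $D\le n$, nothing is lost. Otherwise the maximal inequality on each of the $n$ blocks shows that the expected maximum decreases by at most $C\sqrt{D\ln(2n)/n}$.

By Sudakov–Fernique, for a large fixed $n$ the retained $x_j$ have width at least $(1-\varepsilon)W_{\rm diam}(D)$. Condition (7) holds because $D\ln(eN/D)=o(\sqrt{ND})$. This proves the upper bound in Theorem 2.

### C. Clusters of given size

If $y$ is fixed, any connected $y$-element subset of the cluster that contains $w$ is a witness of width at least $\omega_y$.

Now let $y\to\infty$, $W=W_{\rm size}(y)$ and $r=\lceil2\pi W^2\rceil=O(\ln y)$. If the cluster of $w$ reaches distance $r$ from $w$, it contains a $(1,r,W)$-witness, and (7) holds. We may therefore assume that it lies within distance $r$ of $w$. Passing to subsequences, we also assume that $\ln y/\ln N\to s\in[0,\infty]$.

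*Small clusters ($s=0$).* Among $y$ elements of the cluster, at least half have distances from $w$ of the same parity. These are at mutual distances at least $2$, so their width is at least $m(\lceil y/2\rceil)=(1-o(1))W$. Condition (7) holds since $y=N^{o(1)}$.

*Polynomial clusters ($0<s<\infty$).* We use the following lemma, proved in Appendix A.

**Lemma 1.** *Given $s,\varepsilon>0$, there is $\eta>0$ such that, for large $N$, every set of at least $N^s$ configurations has a subset with at most $N^{1/2-\eta}$ elements and width at least $(1-\varepsilon)\tau(s)\sqrt{\ln N}$.*

We apply it with an exponent slightly below $s$ and use the continuity of $\tau$. Since $r=O(\ln N)$, the resulting witness satisfies (7).

*Large clusters ($s=\infty$).* The next lemma is also proved in Appendix A.

**Lemma 2.** *Let $\ln N\ll\ell\ll N$, $L=\ln(N/\ell)$ and $k=\ell/L$. Fix $\rho\in[\frac12,2]$ and $\eta\in(0,1)$, and put $n=\lfloor e^{(1-\eta)L/2}\rfloor$. Every nonempty set $F$ of configurations satisfies at least one of the following.*

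*(i) It contains $n$ points of width at least $(\sqrt{\rho(1-\eta)}-o(1))\sqrt\ell$.*

*(ii) Some ball $B$ of radius at most $(\rho+o(1))k$, and hence with $\ln|B|\le(\rho+o(1))\ell$, satisfies $|F\cap B|\ge|F|e^{-o(\ell)}$.*

Take $\ell=\ln y$, so that $W\sim\sqrt\ell$, and take $\rho=1-\eta$ with $\eta$ small. A cluster with at least $e^\ell$ elements cannot satisfy (ii), so it contains a witness of width at least $(1-2\eta)W$. For this $n$ and any $r=O(\ell)$,

$$nr\ln(eN/r)=O\big(\sqrt{N\ell}\,Le^{-\eta L/2}\big)=o(\sqrt{N\ell}).\tag{8}$$

So (7) holds, and the upper bound in Theorem 1 is proved.

Relations between the size of a set family and its expected maximal weight were studied by Barvinok and Samorodnitsky [17]. The additional requirement here is that a small subfamily must already carry the width.

## IV. Lower bounds: the second moment method

### A. A perceptron with unequal windows

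We reserve $u=o(N)$ coordinates, reveal the pattern entries on them, and fix the weights there to some $\sigma$. Write $w=(\sigma,v)$, with $v\in\{\pm1\}^n$ and $n=N-u$. Conditions of the form (3), one for each pattern, become $z_\mu(v)\in I_\mu$, where $z_\mu(v)=n^{-1/2}\sum_{i\notin U}g_i^\mu v_i$.

The intervals $I_\mu$ are not symmetric, which spoils the plain second moment. We restore the balance with weights, in the spirit of Achlioptas and Peres [19]. With $m_j=\mathbb E[Z^j\mid Z\in I_\mu]$, put

$$\psi_\mu(z)=\frac{\mathbb 1(z\in I_\mu)}{\mathbb P[Z\in I_\mu]}\cdot\frac{m_2-m_1z}{m_2-m_1^2}.$$

Then

$$\mathbb E\psi_\mu(Z)=1,\qquad\mathbb E[Z\psi_\mu(Z)]=0,\qquad\frac1{\mathbb E\psi_\mu(Z)^2}=\mathbb P[Z\in I_\mu]\Big(1-\frac{m_1^2}{m_2}\Big).$$

When $I_\mu$ is close to $[-K,K]$, we have $c\le\psi_\mu\le C$ on $I_\mu$. Define

$$\Psi(v)=\prod_\mu\psi_\mu(z_\mu(v)),\qquad Y=2^{-n}\sum_v\Psi(v),\qquad\Lambda=n\ln2-\sum_\mu\ln\mathbb E\psi_\mu(Z)^2 .$$

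**Proposition 1.** *Let the $I_\mu$ be deterministic intervals whose endpoints are within a given $o(1)$ of $-K$ and $K$, and suppose that $\Lambda\ge3\ln N$. Then, uniformly in the intervals,*

$$\lim_{\theta\downarrow0}\limsup_{N\to\infty}\mathbb P[Y<\theta]=0 .$$

The proof is in Appendix B. We use it in the following form.

**Lower Bound.** *Suppose that the intervals depend only on the reserved entries and satisfy these hypotheses w.h.p. Let $\mathcal B$ be a random set, possibly empty, with $2^{-n}\sum_{v\in\mathcal B}\Psi(v)\to0$ in probability. For any $h_N\to\infty$, w.h.p. at least $e^{\Lambda-h_N}$ configurations $v\notin\mathcal B$ satisfy $z_\mu(v)\in I_\mu$ for all $\mu$.*

*Proof.* By Cauchy–Schwarz, their number is at least $(\sum_{v\notin\mathcal B}\Psi(v))^2/\sum_v\Psi(v)^2$. By Proposition 1, the numerator is w.h.p. at least $4^ne^{-h_N/2}$. Given the reserved entries, the denominator has mean $4^ne^{-\Lambda}$, so Markov's inequality completes the proof. ∎

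Suppose that the parameters $a^\mu,b_\pm^\mu$ in (3) are uniformly $o(\sqrt N)$. Since $m_1=O(|x_-|+|x_+|)$, eq. (4) gives

$$\Lambda=\Lambda_0-\frac{2\varphi(K)}{p\sqrt N}\sum_\mu(b_-^\mu+b_+^\mu)+O\Big(u+\frac1N\sum_\mu\big[(a^\mu)^2+(b_-^\mu)^2+(b_+^\mu)^2\big]\Big).\tag{9}$$

Each construction below will achieve $\Lambda\ge\Lambda_0-(1+\varepsilon')\lambda\sqrt NW$ with $\varepsilon'$ arbitrarily small. The assumption in part 2 of the definition of cost then guarantees $\Lambda\ge3\ln N$.

For very long paths, the signs $\sigma$ must be chosen so as to keep the parameters uniformly small. This is done by the next lemma, also proved in Appendix B.

**Lemma 3.** *If $u=o(N)$, then w.h.p. there is $\sigma\in\{\pm1\}^u$ with*

$$\max_{\mu\le M}\ \max_{j\le u}\Big|\sum_{i\le j}\sigma_ig_i^\mu\Big|\le C\sqrt u\,\ln(eN/u)=o(\sqrt N).$$

### B. Small clusters and paths

Let $A\ni\emptyset$ be one of the following families, supported on $u$ reserved coordinates:

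* a connected set of fixed size $y$ and width $\omega_y$;
* the star $\{\emptyset,\{1\},\dots,\{y\}\}$ with $y\to\infty$ and $y=N^{o(1)}$, of width $(1+o(1))\sqrt{2\ln y}$;
* the path $\{\emptyset,\{1\},\{1,2\},\dots,\{1,\dots,D\}\}$, of width $W_{\rm diam}(D)$.

In each case $u+\omega^2=o(\sqrt N\omega)$, where $\omega=\omega(A)$. Take $\sigma=(1,\dots,1)$ in the first two cases, and take $\sigma$ from Lemma 3 in the third. Define $b^\mu_\pm$ by (5). All the parameters are then uniformly $o(\sqrt N)$ w.h.p.

For any fixed $\sigma$, Gaussian concentration and the independence of the patterns give

$$\sum_\mu(b_-^\mu+b_+^\mu)\le2(1+\varepsilon)M\omega,\qquad\sum_\mu\big[(a^\mu)^2+(b_-^\mu)^2+(b_+^\mu)^2\big]\le CM(u+\omega^2),\tag{10}$$

except with probability $e^{-cN}$. Since $2^u=e^{o(N)}$, these bounds hold w.h.p. for all $\sigma$ at once. By (9),

$$\Lambda\ge\Lambda_0-(1+\varepsilon+o(1))\lambda\sqrt N\omega .$$

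Every $w$ supplied by the Lower Bound is the reference point of a copy of $A$ made of solutions. This completes the proof of Theorem 2, and that of Theorem 1 for $y=N^{o(1)}$.

### C. Polynomial clusters

Fix an integer $k\ge0$ and $0\le\gamma<\frac1{2k+2}$, with $k+\gamma>0$. We build clusters that contain about $N^\gamma$ almost full balls of radius $k$. Choose

$$\sqrt{2\gamma}<\theta<\frac1{\sqrt{k+1}},\qquad t>\theta+\sqrt{k(1-\theta^2)}.$$

This allows $t$ to be arbitrarily close to $\tau(k+\gamma)$.

Reserve $u=\lfloor N^\gamma\rfloor$ coordinates (none if $\gamma=0$), with $\sigma=(1,\dots,1)$. Call a pattern *heavy* if $|g_j^\mu|>\theta\sqrt{\ln N}$ for some $j\in U$, and *light* otherwise. Set $b_\pm^\mu=b^\mu$, where $b^\mu=t\sqrt{\ln N}$ for light patterns and $b^\mu=2\sqrt{(k+1)\ln N}$ for heavy ones.

The expected fraction of heavy patterns is at most $2N^{\gamma-\theta^2/2}=o(1)$. Also, w.h.p. $\max_\mu|a^\mu|=o(\sqrt N)$ and $\sum_\mu(a^\mu)^2=O(Nu)$, with $u\le\sqrt N$. By (9), w.h.p.

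$$\Lambda=\Lambda_0-(t+o(1))\lambda\sqrt{N\ln N}.\tag{11}$$

A *chain* is a sequence of distinct coordinates $(j,i_1,\dots,i_k)$ with $j\in U$ and $i_1,\dots,i_k\notin U$. If $\gamma=0$ we omit $j$ and read $g_j=0$ below. A chain *fails* for $w$ if flipping its coordinates one after another visits a non-solution. We show that, on average with weight $\Psi$, almost no chain fails.

Fix $v$, a chain and a pattern. Let $R$ be the largest absolute partial sum of $w_ig_i$ along the chain. If (3) holds and the chain violates this pattern, then

$$K-\frac{2R}{\sqrt N}<|\xi\cdot w|\le K-\frac{2b}{\sqrt N}.$$

Given the entries on $U$ and on the chain, $\xi\cdot w$ is Gaussian with variance at least $1/2$. The event above therefore has conditional probability at most $C(R-b)_+/\sqrt N$.

Restrict to reserved entries for which the hypotheses of Proposition 1 hold. The weight of the violated pattern is at most $C$, and the weights of the other patterns average to one. Summing over the patterns gives

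$$\mathbb E\big[\Psi(v)\,\mathbb 1(\text{the chain fails})\big]\le C\sqrt N\;\mathbb E(R-b)_+ .\tag{12}$$

The probability that the pattern is heavy and $R>b$ is at most $2N^{-2}$, by the maximal inequality. If the pattern is light and $R>b$, then $|g_j|\le\theta\sqrt{\ln N}$, and for some $1\le l\le k$,

$$|g_j|+\sqrt k\,|Z_l|>t\sqrt{\ln N},\qquad Z_l=l^{-1/2}\sum_{h\le l}w_{i_h}g_{i_h}.$$

The function $x+\sqrt{k(1-x^2)}$ increases on $[0,\theta]$ and stays below $t$ there. The two inequalities therefore force $g_j^2+Z_l^2\ge(1+c)\ln N$, which has probability at most $N^{-(1+c)/2}$. All moments of $R$ are bounded, so Hölder's inequality gives $\mathbb E(R-b)_+=o(N^{-1/2})$. Thus (12) tends to zero.

Let $\mathcal B$ be the set of $v$ for which more than a fraction $\eta_N$ of the chains fail. If $\eta_N\to0$ slowly enough, $\mathcal B$ satisfies the hypothesis of the Lower Bound. We obtain at least $e^{\Lambda-\ln N}$ solutions, each in a cluster of size at least

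$$(1-o(1))\max(u,1)\binom{N-u}k=N^{k+\gamma-o(1)}.$$

When $\gamma=0$, the cluster fills a fraction $1-o(1)$ of the ball of radius $k$ around $w$.

For any $s\in(0,\infty)$ there is an admissible $k+\gamma>s$ with $\tau(k+\gamma)$ arbitrarily close to $\tau(s)$. Indeed, if the fractional part of $s$ is below $1/(2\lfloor s\rfloor+2)$ we increase $s$ slightly, and otherwise we take the next integer. Together with (11), this proves Theorem 1 for $\ln y/\ln N\to s$.

### D. Large clusters

Let $\ln N\ll\ell=\ln y\ll N$. In this range we no longer try to fill a ball, and use double counting instead. Put

$$k=\Big\lceil\frac{(1+\varepsilon)\ell}{\ln(N/\ell)}\Big\rceil,\qquad b=\sqrt{k\ln(N/k)},\qquad K'=K-\frac{2b}{\sqrt N}.$$

Then $k\to\infty$, $k=o(\ell)$ and $b^2=(1+\varepsilon+o(1))\ell$. Let $\mathcal R$ be the set of solutions for the half-width $K'$, and let

$$\Lambda_0'=\ln\mathbb E|\mathcal R|=\Lambda_0-(\lambda+o(1))\sqrt N\,b .$$

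Reserve an arbitrary set $U$ of $k$ coordinates and choose $\sigma$ by Lemma 3. Let $R_\mu$ be the largest absolute partial sum of $\sigma_ig_i^\mu$ along $U$. We impose

$$|\xi^\mu\cdot w|\le K'-\frac{2(R_\mu-b)_+}{\sqrt N}\qquad\text{for all }\mu.\tag{13}$$

Any such $w$ lies in $\mathcal R$, and flipping the coordinates of $U$ in order visits only solutions for the half-width $K$.

For fixed $\sigma$ and $x\ge0$, the maximal inequality gives $\mathbb P[R_\mu>b+x]\le2\sqrt{k/N}\,e^{-x^2/2k}$. Integrating,

$$\mathbb E\exp\big((R_\mu-b)_+/\sqrt N\big)\le1+Ck/N .$$

Hence $N^{-1/2}\sum_\mu(R_\mu-b)_+\le C'k$ except with probability $e^{-k}$. As in (10), $\sum_\mu R_\mu^2\le CMk$ except with probability $e^{-cN}$. Both bounds therefore hold w.h.p. for all $2^k$ choices of $\sigma$.

Apply (9) with $K'$ in place of $K$; its constants are uniform because $K'\to K$. We get $\Lambda\ge\Lambda_0'-O(k)$. By the Lower Bound with $h_N=k$, w.h.p. at least $e^{\Lambda_0'-C_0k}$ configurations satisfy (13), for some constant $C_0$.

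The failure probability is the same for every $U$. So w.h.p. this conclusion holds for at least half of the $k$-sets $U$, and also $|\mathcal R|\le e^{\Lambda_0'+k}$. Let $\pi(w)$ be the fraction of the sphere of radius $k$ around $w$ that lies in the cluster of $w$. Then

$$\sum_{w\in\mathcal R}\pi(w)\ge\tfrac12e^{\Lambda_0'-C_0k}.$$

The terms with $\pi(w)\le e^{-(C_0+2)k}$ contribute at most $e^{\Lambda_0'-(C_0+1)k}$. Since $\pi\le1$, at least $\frac14e^{\Lambda_0'-C_0k}$ solutions lie in clusters of size at least

$$\binom Nke^{-(C_0+2)k}\ge e^{b^2-O(k)}\ge y .$$

As $b=(\sqrt{1+\varepsilon}+o(1))W_{\rm size}(y)$ and $\varepsilon$ is arbitrary, the proof of Theorem 1 is complete.

## V. The approach to capacity

We now prove Theorem 3. Note that $W_*=o(\sqrt N)$. A property of cost $W$ is w.h.p. absent if $\limsup W_*/W<1$, and present if $\liminf W_*/W>1$. Likewise, for fixed $c>0$, w.h.p. there is no witness of width $(1+c)W_*$ with parameters satisfying (7).

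*Parts (a) and (b).* Part (a) follows from Theorem 2 and $W_{\rm diam}(D)\sim\sqrt{2D/\pi}$. For (b), solving the quadratic equation $\tau(k+\gamma)=t$ for $\sqrt{2\gamma}$ gives (2). Since $\tau$ is strictly increasing near $f(t)$, the claim follows from Theorem 1.

*Part (c).* For $t>\sqrt k$ we use sec. IV C with $\gamma=0$. For $t<\sqrt k$, choose $s<k-1+\frac1{2k}$ with $\tau(s)>t$. By Lemma 1, a ball of radius $k$ holding $N^s$ solutions would contain an excluded witness. The ball has order $N^k$ elements, which gives the claim.

*Part (d).* Put $\ell=W_*^2$. Theorem 1 gives $\ln|\mathcal C_{\max}|=(1+o(1))\ell$. By (a), all clusters have diameter at most $2\ell$, so by (8) the witnesses supplied by Lemma 2 satisfy (7).

Apply Lemma 2 to $\mathcal C_{\max}$ with $\rho(1-\eta)>1$. Alternative (i) would give an excluded witness, so (ii) holds. Since $\rho$ can be arbitrarily close to $1$, this yields the ball $B$, of radius $O(k)=o(\ell)$.

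Next apply Lemma 2 to $\mathcal C_{\max}\cap B$ with $\rho=1-\eta$. Now (ii) is impossible, so we obtain a set $A\subset\mathcal C_{\max}\cap B$ of $n$ points with width at least $(1-2\eta)\sqrt\ell$. Take a point of $A$ as the reference. Then $\max_{S\in A}g(S)$ has variance $O(k)=o(\ell)$.

Suppose that $\mathcal C_{\max}$ has diameter at least $2\beta\ell$, for a fixed $\beta>0$. Then it contains a point $S_0$ with $|S_0|\ge\beta\ell$, and

$$\omega(A\cup\{S_0\})\ge\Big(\mathbb E\max\{1-2\eta,\sqrt\beta Z\}-o(1)\Big)\sqrt\ell .$$

For $\eta$ small in terms of $\beta$, the expectation exceeds $1$. This is again an excluded witness, so the diameter is $o(\ell)$. ∎

## VI. Conclusions

We have determined how rare the clusters of each sub-exponential size and each sub-linear diameter are in the symmetric binary perceptron with Gaussian patterns. In every case the first moment of a suitable multiplet gives the exact leading exponent. Near capacity, the dense regions predicted in ref. [1] appear through a sequence of discontinuous transitions, one for each radius. Past this cascade the largest cluster is dense, while the largest diameter belongs to a different cluster and is attained to leading order by a straight path.

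For extensive clusters our results give only the leading order as $\alpha\uparrow\alpha_c$. In particular, they do not locate the fragmentation transition $\alpha_U$ of ref. [1]. The behavior inside each jump and the extension to the asymmetric perceptron also remain open.

## References

1. C. Baldassi, R. Della Vecchia, C. Lucibello, R. Zecchina, *Clustering of solutions in the symmetric binary perceptron*, arXiv:1911.06756.
2. W. Krauth, M. Mézard, *Storage capacity of memory networks with binary couplings*, J. Physique 50 (1989).
3. H. Huang, Y. Kabashima, *Origin of the computational hardness for learning with binary synapses*, Phys. Rev. E 90 (2014).
4. C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina, *Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses*, Phys. Rev. Lett. 115 (2015).
5. B. Aubin, W. Perkins, L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, arXiv:1901.00314.
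6. W. Perkins, C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, arXiv:2102.05163.
7. E. Abbe, S. Li, A. Sly, *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron*, arXiv:2102.13069.
8. D. J. Altschuler, *Critical window of the symmetric perceptron*, arXiv:2205.02319.
9. A. Sah, M. Sawhney, *Distribution of the threshold for the symmetric perceptron*, arXiv:2301.10701.
10. S. Gong, S. Li, *Strong freezing in binary perceptron models*, arXiv:2610.06275.
11. E. Abbe, S. Li, A. Sly, *Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster*, arXiv:2111.03084.
12. D. Barbier, A. El Alaoui, F. Krzakala, L. Zdeborová, *On the atypical solutions of the symmetric binary perceptron*, arXiv:2310.02850.
13. C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini, R. Zecchina, *Unveiling the structure of wide flat minima in neural networks*, Phys. Rev. Lett. 127 (2021).
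14. D. Barbier, *How to escape atypical regions in the symmetric binary perceptron: a journey through connected-solutions states*, arXiv:2408.04479.
15. D. Gamarnik, E. C. Kızıldağ, W. Perkins, C. Xu, *Algorithms and barriers in the symmetric binary perceptron model*, arXiv:2203.15667.
16. M. Kac, *Toeplitz matrices, translation kernels and a related problem in probability theory*, Duke Math. J. 21 (1954).
17. A. Barvinok, A. Samorodnitsky, *Random weighting, asymptotic counting, and inverse isoperimetry*, Israel J. Math. 158 (2007).
18. R. Alweiss, S. Lovett, K. Wu, J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math. 194 (2021).
19. D. Achlioptas, Y. Peres, *The threshold for random k-SAT is $2^k\log2-O(k)$*, J. Amer. Math. Soc. 17 (2004).
20. A. Giannopoulos, *On some vector balancing problems*, Studia Math. 122 (1997).
21. T. Royen, *A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions*, arXiv:1408.1028.

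## Appendix A: Multiplets inside large sets

### 1. Proof of Lemma 1

Let $|F|\ge N^s$. Fix $0<\eta<\min(1/4,s/2)$ and put $r_0=\lceil\tau(s)^2/\eta\rceil$. If $F$ contains $\lceil N^\eta\rceil$ points at mutual distances at least $2r_0$, their width exceeds $\tau(s)\sqrt{\ln N}$ and we are done.

Otherwise, $F$ is covered by at most $N^\eta$ balls of radius $2r_0$. Taking a suitable center as the reference, we find in $F$ at least $cN^{s-\eta}$ sets of a common size $j\le2r_0$.

Partition the coordinates at random into classes $V_1,\dots,V_j$. For some partition, at least a fraction $j!/j^j$ of these sets have one element in each class. Regard such sets as words in $V_1\times\dots\times V_j$, that is, as the leaves of a tree of prefixes.

We make this tree regular, working through $i=j,j-1,\dots,1$. Group the vertices at depth $i-1$ according to the dyadic range $[2^h,2^{h+1})$ of their number of remaining children. Keep the group that carries the most leaves, and keep exactly $2^h$ children of each of its vertices. At that stage all remaining vertices at depth $i$ carry equally many leaves, so the step loses a factor $O(\ln N)$.

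In the end every vertex at depth $i-1$ has $N^{a_i}$ children, where

$$0\le a_i\le1,\qquad\sum_ia_i\ge s-2\eta .$$

Take any $0\le\beta_i\le a_i$ with $\sum_i\beta_i\le1/2$, and keep only $\lfloor N^{(1-2\eta)\beta_i}\rfloor$ children of each vertex at depth $i-1$. At most $N^{1/2-\eta}$ leaves remain. Descend from the root, always choosing the child whose coordinate has the largest entry of $g$. The $i$-th step uses only entries in $V_i$, which are independent of the earlier choices. The leaves therefore have width at least

$$\sum_im\big(\lfloor N^{(1-2\eta)\beta_i}\rfloor\big)=\sqrt{(1-2\eta)\ln N}\,\sum_i\sqrt{2\beta_i}+O(1).$$

Let $T(a)$ be the maximum of $\sum_i\sqrt{2\beta_i}$ over the allowed $\beta$. It is non-decreasing in $a$. It is also concave, since the objective is concave and the constraints are jointly linear in $(a,\beta)$. Its minimum over the possible $a$ is thus attained at a vertex of $\{a\in[0,1]^j:\sum_ia_i=s-2\eta\}$.

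Up to order, such a vertex is $(\gamma,1,\dots,1,0,\dots,0)$, with $k$ ones and $k+\gamma=s-2\eta$. There

$$T=\max_{0\le\beta\le\min(\gamma,1/2)}\Big(\sqrt{2\beta}+\sqrt{k(1-2\beta)}\Big)=\tau(s-2\eta),$$

because the concave expression in parentheses peaks at $\beta=1/(2k+2)$. Taking $\eta$ small proves the lemma. ∎

### 2. Proof of Lemma 2

Note that $L\to\infty$ and $k\to\infty$. If $F$ contains $n$ points at mutual distances at least $2\rho k$, their width is at least $\sqrt{\rho k}\,m(n)$, which gives (i).

Otherwise $F$ is covered by fewer than $n$ balls of radius $4k$. With a suitable reference, it contains a family $F'$ of sets of a common size $j\le4k$, with

$$|F'|\ge\frac{|F|}{n(4k+1)}=|F|e^{-o(\ell)}.$$

We pass to a spread subfamily, a device familiar from the sunflower problem [18]. Fix $\beta>0$. Write $F_T=\{S\in F':S\supset T\}$, and choose $T$ to maximize $|F_T|e^{\beta L|T|}$. Comparison with $T=\emptyset$ gives $|F_T|\ge|F'|e^{-4\beta\ell}$.

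By maximality, a uniform member of $F_T$ contains a given set $V$ disjoint from $T$ with probability at most $e^{-\beta L|V|}$. Two independent members therefore share at least $\beta k$ elements outside $T$ with probability at most

$$2^{4k}e^{-\beta^2\ell}=o(n^{-2}).$$

So some $n$ samples are at mutual distances at least $2(j-|T|-\beta k)$. By our assumption this forces $j-|T|<(\rho+\beta)k$. Hence $F_T$ lies in the ball of radius $(\rho+\beta)k$ around $T$. The logarithm of the volume of this ball is at most $(\rho+\beta)k(L+\ln L+O(1))$. Since $\beta$ is arbitrary, (ii) follows. ∎

## Appendix B: Derivation of the lower bound

### 1. The second moment

We need one analytic fact about the original model. Let $f_1(x)$ be the probability that two standard Gaussians with correlation $1-2x$ both lie in $[-K,K]$. Let $H_2$ be the binary entropy, and put $F(x)=H_2(x)+\alpha_c\ln f_1(x)$, so that $F(0)=F(1/2)=-\ln2$. Abbe, Li and Sly [7] proved the following for every $K>0$; we use the formulation in Lemma 3.11 of ref. [8].

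* $F''(1/2)<0$, and $F$ is decreasing near $0$.
* For some $\epsilon>0$, the maximum of $F$ on any $[x,x']\subset[0,1/2]$ is at most $\max\{F(x),F(x'),F(1/2)-\epsilon\}$.

It follows that $F<F(1/2)$ on $(0,1/2)$. Put $\Gamma_0(q)=f_1(\frac{1-q}2)/p^2$ and $J(q)=\ln2-H_2(\frac{1-q}2)$. Then for every $q_1<1$ there is $c>0$ such that

$$J(q)-\alpha_c\ln\Gamma_0(q)=F(\tfrac12)-F(\tfrac{1-q}2)\ge2cq^2\qquad\text{for }|q|\le q_1.\tag{14}$$

Let $\Gamma_\mu(q)=\mathbb E[\psi_\mu(Z)\psi_\mu(Z')]$, where $Z,Z'$ have correlation $q$. The first Hermite coefficient of $\psi_\mu$ vanishes, so $\Gamma_\mu(q)=1+\sum_{j\ge2}c_{\mu j}^2q^j$. Moreover $\psi_\mu\to\mathbb 1_{[-K,K]}/p$ in Gaussian $L^2$, uniformly in $\mu$. Therefore

$$0\le\Gamma_\mu(q)\le\Gamma_\mu(|q|),\qquad1\le\Gamma_\mu(|q|)\le\Gamma_0(q)+o(1)q^2\le1+Cq^2.\tag{15}$$

For $q$ close to $1$ we also have

$$\Gamma_\mu(1)-\Gamma_\mu(q)=\tfrac12\mathbb E\big(\psi_\mu(Z)-\psi_\mu(Z')\big)^2\ge c\,\mathbb P[Z\in I_\mu,\,Z'\notin I_\mu]\ge c'\sqrt{1-q}.\tag{16}$$

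For the last step, restrict $Z$ to lie within $\sqrt{1-q}$ of an endpoint of $I_\mu$.

Define $Y_l$ like $Y$, using only the first $l$ patterns. Let $\langle\cdot\rangle_l$ denote the average over independent configurations drawn with the corresponding weights, and let $q$ be the normalized overlap of two of them. For a function $0\le h\le1$,

$$\mathbb E\big[Y_l^2\langle h(q)\rangle_l\big]=2^{-n}\sum_{d=0}^n\binom nd\,h(q_d)\prod_{\mu\le l}\Gamma_\mu(q_d),\qquad q_d=1-\frac{2d}n .$$

By (15), the product is at most $\prod_{\mu\le M}\Gamma_\mu(|q_d|)$.

Since $2^{-n}\prod_\mu\Gamma_\mu(1)=e^{-\Lambda}$, eq. (16) bounds the terms with $|q_d|>q_1$ by

$$2e^{-\Lambda}\sum_{d\le(1-q_1)n/2}\binom nde^{-c\sqrt{nd}}\le Ce^{-\Lambda},$$

provided that the cutoff $q_1$ is close enough to $1$. For the other terms we use (14), (15) and the bound $2^{-n}\binom nd\le Cn^{-1/2}e^{-nJ(q_d)}$. For all $l\le M$ this gives

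$$\mathbb E\big[Y_l^2\langle h(q)\rangle_l\big]\le\frac C{\sqrt n}\sum_{d=0}^ne^{-cnq_d^2}\,h(q_d)+\frac C{n^3}.\tag{17}$$

### 2. Proof of Proposition 1

We add the patterns one at a time, as in refs. [6, 8]. Write $Y_{l+1}=Y_l(1+x_l)$, and let $\mathbb E_l$ and $\mathbb P_l$ denote conditioning on the first $l$ patterns. As long as $Y_l>0$,

$$|x_l|\le C,\qquad\mathbb E_lx_l=0,\qquad\mathbb E_lx_l^2=\langle\Gamma_{l+1}(q)-1\rangle_l\le C\langle q^2\rangle_l .$$

Fix a smooth compactly supported function $\chi$ with $\mathbb E\chi(Z)\ge3/4$ and with $0\le\chi\le\psi_\mu$ for all $\mu$ and large $N$. The map $g\mapsto\langle\chi(g\cdot v/\sqrt n)\rangle_l$ has squared gradient at most $C\langle|q|\rangle_l$. By Gaussian concentration,

$$\mathbb P_l[x_l<-1/2]\le\exp\big(-c/\langle|q|\rangle_l\big)\le C\langle q^4\rangle_l .\tag{18}$$

Let $A\ge1$ and $B_l=Ae^{\kappa l/n}$, where the constant $\kappa$ is chosen below independently of $A$. Let $T$ be the first $l$ with $\ln Y_l<-B_l$. For $l<T$ we have $e^{2B_l}Y_l^2\ge1$.

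By (17) and (18), the probability that $x_l<-1/2$ for some $l<\min(T,M)$ is at most $Ce^{2B_M}/n=o(1)$. Furthermore, for $l<T$,

$$\langle q^2\rangle_l\le\frac{C_1B_l}n+\zeta_l,\qquad\zeta_l=e^{2B_l}Y_l^2\big\langle q^2\,\mathbb 1(nq^2>C_1B_l)\big\rangle_l .$$

Take $C_1=4/c$, with $c$ as in (17). Then $\mathbb E\zeta_l\le C/n$ for large $n$, with $C$ independent of $A$ and $\kappa$. Since $\sum_{i<l}B_i/n\le B_l/\kappa$, we can fix $\kappa$ so that

$$\sum_{i<l}\mathbb E_ix_i^2\le\frac{B_l}2+C\sum_{i<M}\zeta_i\qquad\text{for }l\le\min(T,M).\tag{19}$$

The last term is at most $A/4$, except with probability $O(1/A)$.

Let $\mathcal M_l=\sum_{i<\min(l,T)}(x_i-x_i^2+\mathbb E_ix_i^2)$. This is a martingale, and by (19) its variance is $O(B_M)=O(A)$. By Doob's inequality, $\max_l|\mathcal M_l|\le A/4$ except with probability $O(1/A)$.

For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$. Outside the three exceptional events, it follows that

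$$\ln Y_l\ge\mathcal M_l-\sum_{i<l}\mathbb E_ix_i^2\ge-\frac A4-\frac{B_l}2-\frac A4\ge-B_l\qquad\text{for all }l\le\min(T,M).$$

This forces $T>M$. Hence $\mathbb P[Y<e^{-CA}]\le O(1/A)+o(1)$, and letting $A\to\infty$ proves the proposition. ∎

### 3. Proof of Lemma 3

We use the partial coloring argument of Giannopoulos [20]. By a chi-square tail bound and a union bound, w.h.p.

$$\sum_{i\in V}(g_i^\mu)^2\le C|V|\ln(eN/|V|)$$

for all $\mu$ and all nonempty $V\subset\{1,\dots,u\}$. Fix patterns with this property.

For a set $V$ of size $d$, put $\Delta_d=C'\sqrt d\,\ln(eN/d)$ and

$$Q=\Big\{x\in\mathbb R^V:\ \Big|\sum_{i\in V,\,i\le j}x_ig_i^\mu\Big|\le\Delta_d\ \text{ for all }j,\mu\Big\}.$$

Let $\nu$ be the standard Gaussian measure on $\mathbb R^V$. For large $C'$, the maximal inequality shows that the conditions for a single $\mu$ fail on a set of measure at most $d/(16M)$. The Gaussian correlation inequality [21] states that $\nu(Q_1\cap Q_2)\ge\nu(Q_1)\nu(Q_2)$ for symmetric convex sets. It gives $\nu(Q)\ge e^{-d/8}$.

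By the symmetry of $Q$, we have $\nu(Q+\sigma/2)\ge e^{-d/8}\nu(Q)$ for each $\sigma\in\{\pm1\}^V$. Some point therefore lies in at least $2^de^{-d/4}$ of these translates. This number exceeds $e^{dH_2(1/10)}$, so two of the corresponding sign vectors $\sigma,\sigma'$ differ in more than $d/10$ places.

The vector $(\sigma-\sigma')/2$ lies in $2Q$ and has entries in $\{-1,0,1\}$. Fix the signs at its nonzero entries and repeat on the remaining coordinates. Starting from $V=\{1,\dots,u\}$, at most $0.9^ju$ coordinates remain after $j$ rounds. Summing the bounds $2\Delta_d$ over the rounds, every partial sum is $O(\sqrt u\,\ln(eN/u))$. ∎
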